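# Strongly Proper Optima and the Recognition of Hidden Z-Matrices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear constraints in $n$ variables, divided into $n$ blocks. We ask when a bijective linear objective and a single transformation $T$ can be chosen so that, for every feasible right-hand side, there is a strongly proper $T$-optimum with an active constraint in each block. For finite or compact blocks we give a necessary and sufficient condition of Hall–Rado type. For finitely many rational constraints, the condition can be tested and $T$ computed in polynomial time. In particular, rational hidden Z-matrices, a class introduced by Mangasarian in 1976, can be recognized in polynomial time. The question becomes NP-complete if one block is exempted, or if the objective is prescribed.

**Keywords**—Multiobjective linear programming, Strongly proper optimum, Linear complementarity, Hidden Z-matrix, Least element.

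## 1. INTRODUCTION

This paper determines when a prescribed system of slackness conditions is solved, for all feasible right-hand sides at once, by the strongly proper optima of a linear multiobjective program.

Balbás, Jiménez and Heras [1] call a Pareto optimum *strongly proper* if a positive bijective linear transformation $T$ turns its value into a least element. These optima behave like scalar ones: their associated dual solutions are characterized by slackness conditions and measure the primal sensitivity. The sensitivity theorem of [1] assumes that $T$ does not depend on the right-hand side. In the example of [1], the optima exhibit a fixed pattern, namely that one variable vanishes in each of a list of pairs. It is natural to start from such a pattern and ask whether a suitable $T$ exists, and how to find it.

When the blocks are pairs, this is an old question. Given an $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for $x$ such that

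$$x\ge 0,\qquad Mx+q\ge 0,\qquad x_i\,(Mx+q)_i=0\quad (i=1,\dots,n). \tag{1}$$

It is NP-complete in general [2]. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. The matrix $M$ is *hidden Z* if there are Z-matrices $X,Y$ and vectors $r,s\ge0$ such that

$$MX=Y,\qquad r^{\top}X+s^{\top}Y\gg0, \tag{2}$$

where $\gg$ means strict inequality in every component. Mangasarian [3] proved that the linear objective $r+M^{\top}s$ then solves (1) for every feasible $q$. Cottle and Pang [4,5], building on [6], showed that the solution so obtained is a least element after the transformation $X^{-1}$. Mohan and Neogy [7] extended the class to larger blocks.

To use these results one must first solve (2), which is a bilinear system. Pang [8] found a linear programming test for the subclass with positive principal minors, whose geometry was studied in [9]. The difficulty of the general case is discussed in [10, Section 3.11], and further properties of the class appear in [11–13]. As far as we know, no polynomial test for the whole class has been given.

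We give such a test. Let $C_j$ be the cone of vectors $x$ with $x_i\le0$ and $(Mx)_i\le0$ for all $i\ne j$. We prove that $M$ is hidden Z if and only if, for every nonempty set $S$ of indices,

$$\dim\sum_{j\in S}C_j\ \ge\ |S|,$$

and, whenever equality holds, $\sum_{j\in S}C_j$ contains $\{x:x\ge0,\ Mx\ge0\}$. The proof starts with a basis supplied by Rado's theorem [14] and shows that one correction of it suffices. For rational $M$ this takes at most $n+3$ linear programs and one matroid intersection.

Section 2 relates strongly proper optima to condition (2); for finite blocks its content is essentially known. Section 3 proves the criterion, allowing infinitely many constraints. Section 4 gives the algorithm and describes the associated dual solutions. Section 5 shows that two neighbouring questions are NP-complete, and Section 6 works out an example.

## 2. STRONGLY PROPER OPTIMA AND HIDDEN Z-MATRICES

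Let $N=\{1,\dots,n\}$, and let $\Omega$ be the disjoint union of nonempty compact Hausdorff spaces $\Omega_1,\dots,\Omega_n$. Let $a:\Omega\to\mathbb R^n$ be continuous. The vectors $a(\omega)$ with $\omega\in\Omega_i$ are the *rows of block $i$*. We write $P$ for the convex cone generated by all the rows. A *selection* is a choice of one point $\omega_i$ in each $\Omega_i$; we identify it with the matrix whose $i$th row is $a(\omega_i)$.

Define $g:\mathbb R^n\to C(\Omega)$ by $g(x)(\omega)=-a(\omega)\cdot x$. For $z\in C(\Omega)$ put

$$F_z=\{x\in\mathbb R^n: g(x)\le z\}.$$

Sign restrictions on $x$, if present, are included among the rows. We call $z$ *feasible* if $F_z\neq\emptyset$. A point $x\in F_z$ is *complementary* if every $\Omega_i$ contains some $\omega$ with $a(\omega)\cdot x+z(\omega)=0$.

In the *matrix case*, block $i$ consists of the unit vector $e_i$ and the $i$th row of $M$. After a translation of $x$, the complementary points are the solutions of a problem (1), and every $q$ occurs.

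A pair $(f,T)$ of nonsingular $n\times n$ matrices with $T\ge0$ is *universal* if, for every feasible $z$, there is a complementary point $x_z$ such that

$$Tfx_z\le Tfx\qquad\text{for all }x\in F_z .$$

In the terminology of [1], $x_z$ is a strongly proper $T$-optimum of the program "$\min fx$, s.t. $x\in F_z$". A vector $p$ is *exact* if, for every feasible $z$, the function $p\cdot x$ attains its minimum on $F_z$ and all its minimizers are complementary.

Consider the closed convex cones

$$K=\{x: a\cdot x\le0\text{ for every row }a\},$$

$$C_j=\{x: a\cdot x\le0\text{ for every row }a\text{ of every block }i\ne j\}.$$

Clearly $K\subset C_j$. A *witness* is a pair $(X,p)$, where $X$ has columns $x^j\in C_j$, $p\in P$, and $p\cdot x^j>0$ for all $j\in N$. In the matrix case, the conditions $x^j\in C_j$ say that $X$ and $MX$ are Z-matrices, while $p\in P$ says that $p=r+M^\top s$ with $r,s\ge0$. Thus a witness exists if and only if $M$ is hidden Z.

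**LEMMA 1.** *Let $X$ have columns $x^j\in C_j$, $j\in N$.*

(a) *$X$ is part of a witness if and only if no nonzero $\lambda\ge0$ satisfies $X\lambda\in K$.*

(b) *Let $(X,p)$ be a witness. Write $p$ as a combination of linearly independent rows with positive coefficients, as Carathéodory's theorem allows. These rows form a selection $B$, the matrix $BX$ is nonsingular, and $(BX)^{-1}\ge0$.*

(c) *Let $X$ be nonsingular. Put $\xi(y)=X^{-1}y$, and let $\vee,\wedge$ denote the componentwise maximum and minimum in the coordinates $\xi$. If $a$ is a row of block $i$ and $\xi_i(y)\ge\xi_i(y')$, then*

$$a\cdot(y\vee y')\le a\cdot y,\qquad a\cdot(y\wedge y')\ge a\cdot y'.$$

**PROOF.** (a) By separation, the convex cone $X^\top P$ misses the open positive orthant if and only if some nonzero $\lambda\ge0$ is nonpositive on it. The latter condition means $X\lambda\in K$.

(b) Since $p\cdot x^j>0$ and $x^j\in C_j$, the combination uses block $j$, for every $j$. It has at most $n$ terms, so it uses each block once. Hence $p=B^\top\mu$ with $\mu\gg0$. Now $BX$ is a Z-matrix and $\mu^\top BX\gg0$. Any Z-matrix with this property is nonsingular and has a nonnegative inverse [10, Section 3.11].

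(c) Both $(y\vee y')-y$ and $y'-(y\wedge y')$ are nonnegative combinations of the $x^k$ with $k\ne i$, and $a\cdot x^k\le0$ for these $k$. ∎

Applying (c) to each row gives two consequences for nonsingular $X$:

$$y\in K\ \Longrightarrow\ y\vee0\in K, \tag{3}$$

$$y\in K,\quad y'\in C_j,\quad \xi_j(y)\ge\xi_j(y')\ \Longrightarrow\ y\vee y'\in K. \tag{4}$$

The next theorem restates the least element theory of [3–7] in the present setting.

**THEOREM 1.** *The following statements are equivalent.*

(i) *There is a universal pair.*

(ii) *There is an exact vector.*

(iii) *There is a witness.*

*If $(X,p)$ is a witness and $B$ is as in Lemma 1(b), then $p$ is exact and $(f,T)=(B,(BX)^{-1})$ is universal.*

**PROOF.** If (i) holds, then $x_z$ is the unique minimizer of the sum of the components of $Tfx$. This gives (ii).

Let $p$ be exact. It is bounded below on the cone $F_0$, so it lies in the closure of $P$ by the bipolar theorem. Take $z=1$ on $\Omega_j$ and $z=0$ elsewhere. The origin is feasible but not complementary, so some $x\in F_z$ has $p\cdot x<0$. Then $x^j=-x$ belongs to $C_j$ and $p\cdot x^j>0$. Replacing $p$ by a nearby point of $P$ gives (iii). For finite blocks $P$ is closed, and no replacement is needed.

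Finally, let $(X,p)$ be a witness and let $z$ be feasible. The components of $Bx$ are bounded below on $F_z$, the matrix $B$ is nonsingular, and $p=B^\top\mu$ with $\mu\gg0$. Hence $p\cdot x$ has compact sublevel sets in $F_z$ and attains its minimum. Let $x_z$ be any minimizer.

For $x\in F_z$, Lemma 1(c) gives $x\wedge x_z\in F_z$. Since $X^\top p\gg0$, minimality forces $x\wedge x_z=x_z$. Therefore

$$X^{-1}x_z\le X^{-1}x\qquad\text{for all }x\in F_z. \tag{5}$$

If block $j$ had no active constraint at $x_z$, compactness of $\Omega_j$ would make $x_z-\varepsilon x^j$ feasible for small $\varepsilon>0$, contradicting (5). So $x_z$ is complementary and $p$ is exact. Since $Tf=X^{-1}$, the pair $(f,T)$ is universal. ∎

## 3. THE EXISTENCE CRITERION

Theorem 1 does not say how to find a witness. In the matrix case there are $2^n$ selections to try, and the exact vectors need not form a convex set. For $M=-I$ they are the vectors with no zero component, so they form $2^n$ connected components.

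For $S\subset N$ put $C(S)=\sum_{j\in S}C_j$. A nonempty set $S$ is *tight* if $\dim C(S)=|S|$. We use two classical facts.

- Subspaces $L_1,\dots,L_n$ contain linearly independent vectors $v^j\in L_j$ if and only if $\dim\sum_{j\in S}L_j\ge|S|$ for every $S$ (Rado [14]).
- The relative interior of a finite sum of convex sets in $\mathbb R^n$ is the sum of their relative interiors [15, Corollary 6.6.2].

**THEOREM 2.** *A witness exists if and only if the following conditions hold.*

(H0) *Some selection is nonsingular.*

(H1) *$\dim C(S)\ge|S|$ for every $S\subset N$.*

(H2) *$-K\subset C(S)$ for every tight set $S$.*

**PROOF.** Let $(X,p)$ be a witness. By Lemma 1(b), $B$ and $X$ are nonsingular, which gives (H0) and (H1). Let $S$ be tight and $y\in K$. The vectors $x^j$, $j\in S$, form a basis of the span of $C(S)$, and $K\subset C(S)$. Thus $\xi_i(y)=0$ for $i\notin S$. By (3) and Lemma 1(a), $y\vee0=0$. Hence $-y$ is a nonnegative combination of the $x^j$ with $j\in S$, and (H2) follows.

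Conversely, assume (H0)–(H2).

*Step 1: a first basis.* By (H1) and Rado's theorem there is a basis $v^1,\dots,v^n$ with $v^j\in\operatorname{span}C_j$. Choose $c^j\in\operatorname{ri}C_j$ and put

$$x^j=v^j+\kappa c^j . \tag{6}$$

For large $\kappa$, each $x^j$ lies in $\operatorname{ri}C_j$. The determinant of $X=(x^1,\dots,x^n)$ is a polynomial in $\kappa$ of degree at most $n$, and it is nonzero at $\kappa=0$. We can therefore fix a large $\kappa$ for which $X$ is nonsingular. From now on, $\xi$ and $\vee$ refer to this basis.

The set

$$\Lambda=\{\lambda\ge0:X\lambda\in K\}$$

is closed under addition. So it has an element $\lambda$ whose support $U$ contains the supports of all its elements. If $U=\emptyset$, Lemma 1(a) gives a witness. Suppose that $U\ne\emptyset$, and put

$$c=X\lambda\in K,\qquad E=\operatorname{span}\{x^j:j\in U\}.$$

*Step 2: the set $U$ is tight.* We claim that $C_j\subset E$ for every $j\in U$. Otherwise there are $j\in U$, $i\notin U$ and $v\in\operatorname{span}C_j$ with $\xi_i(v)\ne0$. After subtracting a multiple of $x^j$ and changing the sign if necessary, we have $\xi_j(v)=0$ and $\xi_i(v)>0$.

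Since $\lambda_jx^j\in\operatorname{ri}C_j$, the vector $y'=\lambda_jx^j+\varepsilon v$ belongs to $C_j$ for small $\varepsilon>0$. It satisfies $\xi_j(y')=\xi_j(c)$, so (4) gives $c\vee y'\in K$. The coordinates of $c\vee y'$ are nonnegative, and they are positive on $U\cup\{i\}$. This contradicts the choice of $U$.

Thus $\operatorname{span}C(U)=E$, the set $U$ is tight, and $K\subset E$.

*Step 3: correction of the basis.* We have

$$c=\sum_{j\in U}\lambda_jx^j\in\sum_{j\in U}\operatorname{ri}C_j=\operatorname{ri}C(U).$$

By (H2), $-c\in C(U)$; this is the only use of (H2). The origin, being the midpoint of $c$ and $-c$, then lies in the relative interior of the cone $C(U)$. Hence $C(U)=E$. In particular $-c\in\operatorname{ri}C(U)$, so we can write

$$-c=\sum_{j\in U}y^j,\qquad y^j\in\operatorname{ri}C_j . \tag{7}$$

Put $y^i=x^i$ for $i\notin U$.

*Step 4: the corrected vectors are part of a witness.* If they are not, Lemma 1(a) gives a nonzero $\mu\ge0$ with $y=\sum_j\mu_jy^j\in K$. Both $y$ and the $y^j$ with $j\in U$ lie in $E$, so $\mu_i=0$ for $i\notin U$. Normalize so that $\max_j\mu_j=1$, and let $S=\{j:\mu_j=1\}$. This is a nonempty subset of $U$.

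Let $a$ be a row of a block $i\in S$. Since $y,c\in K$, equation (7) gives

$$0\ \ge\ a\cdot y+a\cdot c\ =\sum_{j\in U\setminus S}(\mu_j-1)\,a\cdot y^j\ \ge\ 0 .$$

The last inequality holds term by term, because $\mu_j<1$ and $y^j\in C_j$ with $j\ne i$. Consequently $a\cdot c=0$, and $a\cdot y^j=0$ for all $j\in U\setminus S$. A linear form that is nonpositive on $C_j$ and vanishes at a relative interior point vanishes on all of $C_j$. Hence $a$ vanishes on

$$W=\operatorname{span}\big(\{c\}\cup\{x^j:j\in U\setminus S\}\big).$$

Since $c$ has nonzero coordinates on $S$, we have $\dim W=|U|-|S|+1$.

A row of a block $i\notin U$ is nonpositive on $C(U)=E$. As $E$ is a subspace containing $W$, such a row also vanishes on $W$. Every selection therefore has $n-|U|+|S|$ rows in $W^\perp$, a space of dimension $n-|U|+|S|-1$. So every selection is singular, contrary to (H0). ∎

In the matrix case (H0) is automatic, because the identity is a selection. This yields the criterion stated in the Introduction.

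Two extreme cases show the roles of the conditions. If $K=\{0\}$, then (H2) is automatic. If $K$ has interior points, then $N$ is the only tight set, and (H1)–(H2) reduce to $C(N)=\mathbb R^n$. Matrices with positive principal minors belong to this second case, since they admit $x\gg0$ with $Mx\gg0$.

## 4. COMPUTATION AND SENSITIVITY

From now on the blocks are finite. Polynomial time refers to the binary length of rational data; we do not claim strongly polynomial bounds. Although Theorem 2 involves exponentially many sets, its proof examines (H2) for just one of them.

**THEOREM 3.** *For finite blocks with rational rows, one can decide in polynomial time whether a witness exists. If it does, a witness, an exact vector and a universal pair can be computed in polynomial time. If it does not, the algorithm reports that (H0) fails, or returns a set violating (H1) or (H2).*

**PROOF.** Linear programming and rational Gaussian elimination take polynomial time [16]. We also use Edmonds' matroid intersection algorithm [17, Chapter 41]. Given $n$ finite sets of rational vectors, it finds in polynomial time either linearly independent representatives, or a subfamily of $k$ sets whose union has rank less than $k$.

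For a cone $\{x:Hx\le0\}$, consider the standard linear program

$$\max\ \sum_k\sigma_k,\qquad\text{s.t. } Hx+\sigma\le0,\quad 0\le\sigma\le1. \tag{8}$$

Points of the cone can be added and scaled. Hence, at an optimum, $\sigma_k=0$ if row $k$ vanishes on the whole cone, and $\sigma_k=1$ otherwise. The rows of the first kind define the span of the cone, and the optimal $x$ is a relative interior point.

The algorithm is as follows.

1. Test (H0) by matroid intersection, and stop if it fails. This is unnecessary in the matrix case.

2. Apply (8) to each $C_j$, obtaining $c^j\in\operatorname{ri}C_j$ and a basis of $\operatorname{span}C_j$. Apply matroid intersection to these bases. Either stop with a set violating (H1), or obtain independent vectors $v^1,\dots,v^n$.

3. Form $X$ by (6). Any integer $\kappa>\max_{a,j}|a\cdot v^j|$ gives $x^j\in\operatorname{ri}C_j$ for all $j$. Among the first $n+1$ such integers, one makes $X$ nonsingular.

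4. Apply (8) to $\Lambda$, obtaining $\lambda$, $U$ and $c$. If $U=\emptyset$, go to item 6.

5. Look for $\theta\ge1$ and $y^j\in C_j$, $j\in U$, with $\sum_{j\in U}y^j=-\theta c$. Require also $a\cdot y^j\le-1$ for each row $a$ that defines $C_j$ and does not vanish identically on it. If this linear system is infeasible, return $U$. Otherwise replace $x^j$ by $y^j/\theta$ for $j\in U$.

6. Find a nonnegative combination $p$ of the rows with $p\cdot x^j\ge1$ for all $j$.

If $U\neq\emptyset$, then $U$ is tight by Step 2 of the preceding proof. By Step 3 and scaling, the system in item 5 is feasible if and only if $-c\in C(U)$. So infeasibility shows that $U$ violates (H2). If item 6 is reached, its system is feasible: by Lemma 1(a) when $U=\emptyset$, and by Step 4 otherwise.

The result is a witness. A basic nonnegative representation of $p$ gives $B$, and Theorem 1 gives the exact vector and the universal pair. There is a fixed number of stages, each polynomial in the size of its input, so the total time is polynomial. ∎

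**COROLLARY.** *Rational hidden Z-matrices can be recognized in polynomial time, and a solution of (2) can be computed whenever one exists. Given only a rational hidden Z-matrix $M$ and a rational vector $q$, one can solve (1), or prove it infeasible, in polynomial time.*

**PROOF.** Apply Theorem 3 in the matrix case. Then minimize the exact vector on $\{x\ge0:Mx+q\ge0\}$. ∎

Once a witness is known, the dual solutions in the sense of [1] follow by a standard argument. Take $f=B$ and $T=(BX)^{-1}$. For each selection $D$ such that $DX$ has a nonnegative inverse, define

$$G_Dz=BD^{-1}z_D,$$

where $z_D$ lists the selected components of $z$. Then $G_Dg=-f$, and the map $TG_D:z\mapsto(DX)^{-1}z_D$ is nonnegative. Thus $(T,G_D)$ is dual feasible, and $Tfx\ge-TG_Dz$ on $F_z$.

By Lemma 1(b), a basic optimal dual solution of "$\min p\cdot x$, s.t. $x\in F_z$" is supported on such a selection $D$. Scalar complementary slackness gives $Dx_z=-z_D$. Hence $fx_z=-G_Dz$, so $x_z$ and $(T,G_D)$ are associated solutions, and

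$$Tfx_z=\max_D\,(-TG_Dz),$$

with one $D$ attaining the maximum in all components.

In particular, $x_z$ is continuous on the set of feasible $z$. A selection that is not associated at $z$ is therefore not associated nearby. For all sufficiently small $h$ with $z+h$ feasible, we obtain

$$T(fx_{z+h}-fx_z)=\max\{-TG_Dh:\ fx_z=-G_Dz\}.$$

This formula requires no differentiability hypothesis.

## 5. TWO HARD VARIANTS

Theorem 3 requires slackness in all $n$ blocks and leaves the objective free. We now show that each feature matters.

For $J\subset N$, call $p$ *$J$-exact* if, for every feasible $z$, its minimum on $F_z$ is attained and every minimizer has an active constraint in each block $j\in J$. For finite blocks,

$$p\text{ is }J\text{-exact}\iff p\in P\text{ and, for each }j\in J,\ p\cdot x^j>0\text{ for some }x^j\in C_j. \tag{9}$$

Necessity follows as in Theorem 1. By Farkas' lemma, the condition on $j$ says that every representation of $p$ as a nonnegative combination of rows uses block $j$. An optimal dual solution is such a representation, so complementary slackness proves sufficiency.

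**THEOREM 4.** *In the rational matrix case, each of the following problems is NP-complete.*

(a) *Given $M$, decide whether there is a $J$-exact vector for $J=N\setminus\{1\}$.*

(b) *Given $M$ and a nonsingular rational matrix $f$, decide whether $(f,T)$ is universal for some $T$.*

*Problem (b) remains NP-complete for symmetric Z-matrices.*

**PROOF.** First, $T$ exists in (b) if and only if $f^\top w$ is exact for some $w\gg0$. Given $T$, take for $w$ the sum of its rows. Conversely, an exact vector $f^\top w$ is part of a witness $(X,f^\top w)$. Choose as rows of $T$ linearly independent positive vectors so close to $w$ that all entries of $TfX$ are positive. Then (5) shows that $(f,T)$ is universal.

Both problems belong to NP. Indeed, each $x^j$ in (9) may be taken to be a vertex of $C_j\cap[-1,1]^n$. Once these are fixed, the remaining conditions form a linear system of polynomial size.

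For hardness we reduce from 3-SAT. Consider a formula with three literals in each clause.

(a) Introduce a coordinate $t$, a coordinate $y_i$ for each Boolean variable, and a coordinate $u_k$ for each clause. Represent the $i$th variable by $y_i$ and its negation by $t-y_i$. Let $\ell_k$ be the sum of the three forms of clause $k$. Regarding rows as linear forms, take the blocks

$$(t,\ t),\qquad (y_i,\ t-y_i),\qquad (u_k,\ \ell_k-t/2-u_k).$$

The first member of each pair is a coordinate, so the second members define a square matrix $M$. The exempted block is $(t,t)$.

Suppose that a zero-one vector $y$ satisfies the formula, and let $x^*=(1,y,0)$. All the forms are nonnegative at $x^*$. Exactly one vanishes in each block of $J$, and none vanishes in the first block. The vanishing forms are independent, since on $t=0$ they are distinct coordinates up to sign.

Let $p$ be their sum. As $p\cdot x^*=0$, a nonnegative representation of $p$ can use only these forms. By independence it uses all of them. Hence $p$ is $J$-exact.

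Now suppose that the formula is unsatisfiable, and let $p\in P$. The set on which $t=1$ and all the forms are nonnegative is a polytope. It is nonempty, as $y_i=1/2$, $u_k=0$ shows. Let $x^*$ minimize $p$ on it. The optimality conditions give

$$p=\tau t+\sum_a\mu_a a,\qquad \mu_a\ge0,$$

where the sum runs over the forms vanishing at $x^*$. Here $\tau=p\cdot x^*\ge0$.

Some block $j\in J$ has no vanishing form. Otherwise $y^*$ would be a zero-one vector with every $\ell_k\ge1/2$, and so would satisfy the formula. Since $t$ is a row of the first block, we have represented $p$ without block $j$. Thus no vector is $J$-exact.

(b) By (9), the exact vectors for the $1\times1$ matrix $(1)$ are the positive numbers. For

$$M_0=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$$

they are the pairs with $p_1p_2>0$. For a direct sum of matrices, a vector is exact if and only if each of its parts is exact.

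Introduce a weight $r$, and weights $s_i,t_i$ for the $i$th variable and its negation. Let $\ell_k$ be the sum of the weights of the literals of clause $k$. Let $L_\nu$ run over the forms

$$s_i+t_i-r,\qquad 2r-s_i-t_i,\qquad \ell_k-r/2,$$

and introduce one further weight $v_\nu$ for each of them. Define $f$ by giving $f^\top w$ the coordinates

$$r,\qquad (s_i-11t_i,\ 11s_i-t_i),\qquad L_\nu-v_\nu .$$

This map is block triangular and nonsingular. Let $M$ be the direct sum of a copy of $M_0$ for each displayed pair and a copy of $(1)$ for each other coordinate. It is a symmetric Z-matrix.

Some $w\gg0$ makes $f^\top w$ exact if and only if there are positive $r,s_i,t_i$ such that all $L_\nu>0$ and, for each $i$, either $s_i>11t_i$ or $t_i>11s_i$.

A satisfying assignment gives such numbers: take $r=1$, weight $1$ for true literals, and weight $1/12$ for false ones. Conversely, given such numbers, declare the heavier literal of each pair true. Every false literal then has weight less than $r/6$. Since $\ell_k>r/2$, every clause contains a true literal. ∎

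## 6. AN EXAMPLE

We finish with a family in which the correction step can be followed by hand. Let

$$M_\theta=\begin{pmatrix}\theta&1&0\\-1&0&1\\0&0&-1\end{pmatrix}.$$

None of these matrices is a Z-matrix, and each has a negative principal minor. The cones are

$$\begin{aligned}
C_1&=\{x: x_1\ge0,\ x_2\le0,\ x_3=0\},\\
C_2&=\{x: x_1\le0,\ \theta x_1+x_2\le0,\ x_3=0\},\\
C_3&=\{x: x_3\le x_1\le0,\ x_2\le0,\ \theta x_1+x_2\le0\},
\end{aligned}$$

and $K$ is the ray generated by $-e_2$. Condition (H1) always holds, and the tight sets are $\{1,2\}$ and $\{1,2,3\}$. So (H2) reduces to $e_2\in C_1+C_2$. By Theorem 2, $M_\theta$ is hidden Z if and only if $\theta>0$.

Take $\theta=1$ and start with the relative interior points

$$x^1=(1,-2,0),\qquad x^2=(-1,0,0),\qquad x^3=(-1,-1,-2).$$

They form a basis. They are not part of a witness, because $c=x^1+x^2=(0,-2,0)$ belongs to $K$. Here $U=\{1,2\}$, and (7) is solved by $y^1=(4,-1,0)$ and $y^2=(-4,3,0)$. The corrected matrix $X$ satisfies

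$$X=\begin{pmatrix}4&-4&-1\\-1&3&-1\\0&0&-2\end{pmatrix},\qquad
M_1X=\begin{pmatrix}3&-1&-2\\-4&4&-1\\0&0&2\end{pmatrix}.$$

The vector $p=(1,2,-2)=e_1+2e_2+2(-e_3)$ belongs to $P$, and $p^\top X=(2,2,1)$. Hence $(X,p)$ is a witness. No nonnegative vector is exact, since $C_3$ lies in the nonpositive orthant.

The universal pair given by Theorem 1 is

$$f(x)=(x_1,x_2,-x_3),\qquad T=\frac1{16}\begin{pmatrix}6&8&7\\2&8&5\\0&0&8\end{pmatrix}.$$

The inequalities in (1) are feasible exactly when $q_3\ge0$ and $q_2+q_3\ge0$. Writing $d=\max\{-q_1,0\}$, the strongly proper $T$-optimum is

$$x_1=\min\{d,\ q_2+q_3\},\qquad x_2=d-x_1,\qquad x_3=q_3,$$

and it satisfies the three slackness conditions for every feasible $q$.
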